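# The exact minimax error of node-wise membership estimation in multi-layer directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer mixed membership stochastic co-block model, $L$ directed networks on the same $n$ nodes share their sending and receiving memberships, and each layer has its own block matrix. Existing theory controls the largest per-node error only up to unspecified constants. This article determines its minimax value up to a factor $1+o(1)$. The result holds for any fixed number of communities and needs only one pure node per community. It covers comparable edge probabilities of order $\rho$, from dense layers down to layers with a bounded expected number of edges, provided $\min\{n^2\rho^2L,n\rho L\}\gg\log n$. The value has order $\sqrt{\log n/(n\rho L)}$ and is the radius of an explicit convex set. The formula shows that hunting for pure nodes costs a factor strictly larger than one and at most two. It also shows that an unknown block matrix contributes information only through its posterior mean given its own layer. We construct a polynomial-time estimator that attains the value up to any prescribed factor $1+h$, and we prove the matching local lower bound.

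## 1. Introduction

Many relational data sets record several kinds of directed ties among one set of nodes, such as trade between countries in different products. A node may then play one role as a sender and another as a receiver, and each role may mix several communities. Qing [1] modeled such data by the multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM). The main theorem of [1] states that, when $\rho^2n^2L\gg\log(n+L)$, the spectral method CSPDSoS has largest per-node error

$$O\Big(\sqrt{\frac{\log(n+L)}{\rho^2n^2L}}\Big)+O\Big(\frac1n\Big).\tag{1}$$

Table 1 places this bound among related results. To our knowledge, none of them identifies the smallest achievable node-wise error together with its constant, even for one layer.

**Table 1.** Guarantees for multi-layer and tensor models.

| Work | Setting | Error measure | Type of result |
|---|---|---|---|
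| [2, 3] | Disjoint communities | Misclassification | Upper bound |
| [1, 4] | Mixed memberships | Node-wise | Upper bound |
| [5] | Tensor, sub-Gaussian noise | Node-wise | Upper bound |
| [6] | Common subspace | Eigenvector rows | Upper bound, limit law |
| [7] | Common subspace, Wigner noise | Frobenius | Minimax rate |
| [8] | Layer-specific degrees | Node-wise | Nearly matching rates |
| This article | Multi-layer MM-ScBM | Node-wise | Exact minimax constant |

Our contributions are the following.

(1) Under the structural assumptions of [1], we obtain the error bound $\sqrt{\log n/(n\rho L)}+\sqrt{\log n/(n^3\rho^2L)}$. For sparse layers this gains a factor $\sqrt{n\rho}+n^{-1/2}$ over the first term of (1), and it has no $1/n$ term.

(2) Our main result applies when edge probabilities are comparable and $n^2\rho$ is bounded below. It shows that the local minimax error is $(1+o(1))\mathcal R$, with $\mathcal R$ given by (4). The upper bound is attained in polynomial time.

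(3) The formula separates the costs of the two kinds of unknowns. Unknown layer connectivity changes the information only if $n^2\rho$ stays bounded. Unknown pure nodes cost a constant factor in the worst case, and this cost disappears when they are abundant.

Section 2 reviews related work, and Section 3 recalls the model. Section 4 describes the estimator, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendix.

*Notation.* We write $[m]=\{1,\dots,m\}$. For a matrix $X$, the symbols $X'$, $X^+$, $\lambda_K(X)$ and $X(S,:)$ denote its transpose, pseudoinverse, $K$-th largest eigenvalue and rows in $S$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_k$. Let $P$ be the orthogonal projection onto $\mathbb H=\{u\in\mathbb R^K:\mathbf 1'u=0\}$, and let $\mathsf N(y)=y_+/\|y_+\|_1$. Limits are taken as $n\to\infty$, and all parameters except $K$ may vary with $n$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and the constant $c_0$ of Section 5. Finally,

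$$N=nL,\qquad \mu=n^2\rho,\qquad \epsilon=\sqrt{\frac{\log n}{\rho N}},\qquad \chi(p)=p(1-p).$$

## 2. Related work

### 2.1. Spectral-based methods

Lei and Lin [2] introduced the debiased sum of squared adjacency matrices. Su et al. [3] carried it over to directed networks, and Qing [1, 4] to mixed memberships. Row-wise bounds for such matrices appear in [6, 9], and Agterberg and Zhang [5] prove row-wise bounds for a tensor method. Agterberg [7] shows, under Wigner noise, that refining the spectral estimator yields the minimax Frobenius rate. Park and Arroyo [8] allow layer-specific degree parameters. In that larger model, their minimax lower bound does not improve with $L$.

### 2.2. Overlapping community detection

Spectral estimators of mixed memberships locate the vertices of a noisy simplex [10], often with the successive projection algorithm (SPA) [11]. Jin et al. [12] observe that SPA is biased outward. They improve its upper bound under Gaussian noise by first replacing the data with local averages. This is the closest precursor of our vertex hunting step.

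### 2.3. Connections to previous work

Our pilot estimator starts from the debiased matrices and SPA, as in [1]. Likelihood-based refinement of a spectral embedding follows Xie and Xu [13]. We combine it with sample splitting, optimal instruments [14], and Le Cam's device of rounding a preliminary estimate. Posterior means are estimated by a tensor form of Robbins' formula [15]. The vertex step is a rescaled mean shift [16], that is, a kernel version of Tweedie's formula [17].

In the lower bound, hiding one shifted observation among many is the classical argument from sparse detection [18]. The link between exact sup-norm constants and optimal recovery is known from nonparametric regression [19]. What we add is the exact value (4) for the network model, with matching upper and lower bounds.

## 3. Model framework: multi-layer MM-ScBM

Let $\Pi_r$ and $\Pi_c$ be $n\times K$ matrices with rows $\pi_i\in\Delta$ and $\pi_j^c\in\Delta$. Node $i$ is *pure* in row community $k$ if $\pi_i=e_k$, and likewise for columns. Throughout, $K\ge2$ is fixed and known, and every row and column community has a pure node.

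**Definition 1** ([1]). Given $\rho\in(0,1]$ and $B_1,\dots,B_L\in[0,1]^{K\times K}$, let $\Omega_l=\rho\Pi_rB_l\Pi_c'$. The entries $A_l(i,j)$, for $i,j\in[n]$ and $l\in[L]$, are independent Bernoulli variables with means $\Omega_l(i,j)$.

Transposing the layers exchanges $\Pi_r$ and $\Pi_c$, so we treat only $\Pi=\Pi_r$. An estimator is a matrix $\hat\Pi$ with rows $\hat\pi_i\in\Delta$. Its loss is the quantity bounded in (1):

$$\mathrm{err}(\hat\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|\hat\pi_i-\mathcal P\pi_i\|_1,$$

where $\mathcal P$ ranges over permutation matrices. We address two questions.

- **Question 1:** How small can this loss be made with high probability?
- **Question 2:** Can that value be reached in polynomial time?

Write $A=[A_1,\dots,A_L]$, and index its $N$ columns by $t=(j,l)$. Then $\mathbb EA=\Pi Q$, where $Q$ has columns $q_t=\rho B_l\pi_j^c$. Put $E=A-\Pi Q$ and $E_l=A_l-\Omega_l$.

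## 4. Methodology: empirical Bayes weighting and mean shift

### 4.1. Oracle case

We first define the population quantities that the estimator imitates. The explanations here are motivation; the proofs do not rely on them.

Let $\nu$ be the empirical distribution of $B_1,\dots,B_L$. Draw $B\sim\nu$, generate one layer $A^\circ$ with mean $\rho\Pi B\Pi_c'$, and let $\bar B(a)=\mathbb E[B\mid A^\circ=a]$. Let $\bar Q$ have columns $\bar q_{(j,l)}=\rho\bar B(A_l)\pi_j^c$, and define

$$\mathcal I(\pi)=\mathbb E\sum_t\frac{\bar q_t\bar q_t'}{\chi(\pi'\bar q_t)},\qquad \pi\in\Delta.\tag{2}$$

With $q_t$ in place of $\bar q_t$, this is the Fisher information of one node when $Q$ is known. For $u\in\mathbb H$ let $|u|_\pi^2=u'\mathcal I(\pi)u/(2\log n)$, and put

$$\begin{aligned}\mathcal E(\pi)&=\{u\in\mathbb H:|u|_\pi\le1\},\\ \mathcal G_k&=\{g\in\mathbb H:\text{ some }u\in\mathcal E(e_k)\text{ has }0\le g(m)\le u(m)\text{ for all }m\ne k\}.\end{aligned}\tag{3}$$

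The errors of $n$ efficient estimates of $\pi$ fill the ellipsoid $\mathcal E(\pi)$. The set $\mathcal G_k$ describes the uncertainty about vertex $k$: a single pure node can be lost in the noise of many nearly pure nodes.

For compact $\mathcal S\subset\mathbb H$, let $\mathrm{rad}(\mathcal S)=\min_{w\in\mathbb H}\max_{u\in\mathcal S}\|u-w\|_1$, and call a minimizer a *center*. With sums of sets taken in the Minkowski sense, define

$$\mathcal S(\pi)=\mathcal E(\pi)+\sum_{k\in[K]}\pi(k)\,\mathcal G_k,\qquad \mathcal R=\max_{\pi\in\Delta}\mathrm{rad}\,\mathcal S(\pi),\qquad \mathcal R^\circ=\max_{\pi\in\Delta}\mathrm{rad}\,\mathcal E(\pi).\tag{4}$$

### 4.2. Real case

The algorithm takes the layers, $K$, $c_0$, a bandwidth $h\in(0,1]$ and a window radius $M$. If a required inverse does not exist or a window is empty, its output is arbitrary.

**Step 1 (splitting).** Let $J=\lceil\log n\rceil$. Split $[n]$ uniformly at random into $R_0,\dots,R_J$, with sizes differing by at most one. For $b\in[J]$, let $A_l^b$ be $A_l$ with the rows in $H_b=R_0\cup R_b$ set to zero. Put $b(i)=b$ for $i\in R_b$, and $b(i)=1$ for $i\in R_0$.

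**Step 2 (aggregation).** For each $b$, delete the diagonals of $\sum_lA_l^bA_l^{b\prime}$ and $\sum_lA_l^{b\prime}A_l^b$, and let $\hat U,\hat V$ hold their leading $K$ eigenvectors. Shrink any row of norm above $(c_0n)^{-1/2}$ to that norm. Let $\hat\omega_l=n\hat U'A_l^b\hat V$, and let $F_b$ be the $K\times N$ matrix with columns

$$f_{(j,l)}=n^{-3/2}\,\hat\omega_l\,\hat V(j,:)'.\tag{5}$$

**Step 3 (pilot).** Let $Y_b=AF_b'$, and set $Y(i,:)=Y_b(i,:)Y_b(R_0,:)^+Y_1(R_0,:)$ with $b=b(i)$. Run SPA on the rows of $Y$ to select a set $\hat{\mathcal K}$ of $K$ rows. Let $\tilde\Pi$ have rows $\tilde\pi_i'=\mathsf N(Y(i,:)Y(\hat{\mathcal K},:)^{-1})$.

**Step 4 (empirical Bayes).** Let $\zeta=\min\{\log n,L/(n^2\log n)\}$ and $p_n=\lfloor\log\log(\zeta+3)\rfloor$. Let $\hat\mu_b$ be the average number of edges of the $A_l^b$. If $\hat\mu_b>\sqrt{p_n}$, put $F_b^*=F_b$. Otherwise, for $e=(i,j)$ let $\hat z_e=n\hat U(i,:)'\hat V(j,:)$, and define multilinear forms on $K\times K$ matrices by

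$$\hat{\mathcal M}_p(y_1,\dots,y_p)=\frac1L\sum_{l:\,A_l^b\text{ has exactly }p\text{ edges}}\ \sum_{(e^1,\dots,e^p)}\ \prod_{a=1}^p\langle\hat z_{e^a},y_a\rangle.$$

The inner sum runs over the orderings of the edges of $A_l^b$. If $A_l^b$ has edges $e^1,\dots,e^p$, define $\omega_l^*$ by

$$\langle\omega_l^*,y\rangle=\hat{\mathcal M}_{p+1}(\hat z_{e^1},\dots,\hat z_{e^p},y)\big/\hat{\mathcal M}_p(\hat z_{e^1},\dots,\hat z_{e^p}).\tag{6}$$

Put $\omega_l^*=0$ if $p>p_n$ or the denominator vanishes. Shrink $\omega_l^*$ to Frobenius norm at most $2\hat\mu_b/c_0$. Define $F_b^*$, with columns $f_t^*$, by (5) with $\omega_l^*$ in place of $\hat\omega_l$.

**Step 5 (embedding).** Let $\mathrm{rd}$ round entries to multiples of $1/n$. Put

$$\check Q=\tilde\Pi(R_0,:)^+A(R_0,:),\qquad \hat G_b=\mathrm{rd}\big(\check QF_b^{*\prime}(F_b^*F_b^{*\prime})^{-1}\big),\qquad \hat Q^b=\hat G_bF_b^*,$$

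and denote the columns of $\check Q$ and $\hat Q^b$ by $\check q_t$ and $\hat q_t^b$. With $\tau_b=c_0^2\hat\mu_b/(2n^2)$, let

$$\phi_t^b(\pi)=\frac{\hat q_t^b}{\max\{\chi(\pi'\hat q_t^b),\tau_b\}},\qquad \phi_{it}=\phi_t^{b(i)}(\mathrm{rd}\,\tilde\pi_i),\qquad \hat{\mathcal I}(\pi)=\sum_t\phi_t^1(\pi)\hat q_t^{1\prime}.$$

Let $X_i\in\mathbb R^K$ solve the linear system

$$\mathbf 1'X_i=1,\qquad P\sum_t\phi_{it}\big(A(i,t)-\check q_t'X_i\big)=0.\tag{7}$$

**Step 6 (vertex hunting).** For each $k$, let $\hat d_k(u)^2=u'\hat{\mathcal I}(e_k)u/(2\log n)$. For every $j$ in the window $\mathcal J_k=\{j:\hat d_k(X_j-e_k)\le M\}$, compute

$$a_j=X_j+\frac{1+h}{h}\cdot\frac{\sum_{i\in[n]}n^{-\hat d_k(X_i-X_j)^2/h}(X_i-X_j)}{\sum_{i\in[n]}n^{-\hat d_k(X_i-X_j)^2/h}}.\tag{8}$$

Define $\hat v_k$ by $\mathbf 1'\hat v_k=1$ and $\hat v_k(m)=\min_{j\in\mathcal J_k}a_j(m)$ for $m\ne k$.

**Step 7 (membership reconstruction).** Let $Z_i=X_i-\sum_k\tilde\pi_i(k)(\hat v_k-e_k)$. Let $\hat w_i$ be a center of the set $\hat{\mathcal S}(\tilde\pi_i)$ obtained by using $\hat{\mathcal I}$ in (3) and (4). Output

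$$\hat\pi_i=\mathsf N(Z_i+\hat w_i),\qquad \hat\pi_i^\circ=\mathsf N(Z_i).$$

Step 2 costs $O(n^3L\log n)$ operations and dominates the rest. Since $\|u\|_1=\max_{\varsigma\in\{\pm1\}^K}\varsigma'u$, each center is found by convex programs whose size depends only on $K$. It suffices to solve them to accuracy $o(\epsilon)$.

## 5. Main results

We begin with a requirement on sparsity.

**Assumption 1.** $\min\{n^2\rho^2L,\ n\rho L\}\gg\log n$.

When $n\rho=O(1)$, this follows from the sparsity assumption of [1]. Its second part only says that $\epsilon\to0$. The next assumption consists of the structural requirements of [1].

**Assumption 2.** For a constant $c_0\in(0,1/2)$, both $\lambda_K(\sum_lB_lB_l')$ and $\lambda_K(\sum_lB_l'B_l)$ are at least $c_0L$, and both $\lambda_K(\Pi_r'\Pi_r)$ and $\lambda_K(\Pi_c'\Pi_c)$ are at least $c_0n$.

The pilot estimator already improves (1) for sparse layers.

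**Theorem 1.** *Let Assumption 2 hold. Let $\log n\le x\le\sqrt n$ and $x\ll\min\{n^2\rho^2L,n\rho L\}$. With probability $1-O(e^{-2x})$,*

$$\mathrm{err}(\tilde\Pi)\le C\Big(\sqrt{\frac{x}{n\rho L}}+\sqrt{\frac{x}{n^3\rho^2L}}\Big).$$

The choice $x=\log(n+L)$ gives the confidence level of [1]. For the exact constant we need one more condition.

**Condition 1.** All entries of the $B_l$ lie in $[c_0,1-c_0]$, and $n^2\rho\ge c_0$.

The second part excludes only networks in which almost every layer has no edge at all.

Our lower bound is local. Let $r_n=\sqrt\epsilon+(\log n)^{-1/2}$. Let $\mathcal N$ be the set of models $(\Pi^\dagger,B_1^\dagger,\dots,B_L^\dagger)$ that have the same $\rho$ and $\Pi_c$, have a pure node in each community, satisfy Assumption 2 and Condition 1 with $c_0/2$, and obey

$$\frac1n\sum_i\|\pi_i^\dagger-\pi_i\|_1+\min_\sigma\frac1L\sum_l\|B_l^\dagger-B_{\sigma(l)}\|_F\le r_n.$$

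Here $\sigma$ ranges over permutations of the layers.

**Lemma 1.** *Under Assumptions 1 and 2 and Condition 1:*

*(a) The eigenvalues of $\mathcal I(\pi)$ lie in $[c\rho N,C\rho N]$. Moreover, $\mathcal R^\circ\asymp\epsilon$ and $(1+c)\mathcal R^\circ\le\mathcal R\le2\mathcal R^\circ$.*

*(b) If $\mu\to\infty$, replacing $\bar q_t$ by $q_t$ in (2) changes $\mathcal I$ by $o(\rho N)$, and changes $\mathcal R$ and $\mathcal R^\circ$ by factors $1+o(1)$.*

*(c) Over $\mathcal N$, the values $\mathcal R$ and $\mathcal R^\circ$ vary by factors $1+o(1)$.*

The next two theorems are the main result.

**Theorem 2.** *Let Assumptions 1 and 2 and Condition 1 hold. There is $M_0=M_0(K,c_0)$ such that, for any fixed $M\ge M_0$ and $h\in(0,1]$,*

$$\mathbb P\big(\mathrm{err}(\hat\Pi)\le(1+h)\mathcal R\big)\to1.$$

*If every row community has $n^{1-o(1)}$ pure nodes, then also $\mathrm{err}(\hat\Pi^\circ)\le(1+o_P(1))\mathcal R^\circ$.*

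**Theorem 3.** *Let Assumptions 1 and 2 and Condition 1 hold. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{\mathcal N}\ \mathbb P\big(\mathrm{err}(\hat\Pi)>(1-\eta)\mathcal R\big)\ge\frac1K,$$

*where the infimum is over all estimators. With $\mathcal R^\circ$ in place of $\mathcal R$ the limit is $1$, even over those models in $\mathcal N$ that keep at least half of the pure nodes of each community.*

Theorem 2 holds along every admissible sequence of models, so with input $c_0/2$ it holds uniformly over $\mathcal N$. Together with Lemma 1(c) and Theorem 3, this answers both questions.

**Corollary 1.** *Under the same hypotheses, for any fixed $\alpha\in(0,1/K)$,*

$$\inf\Big\{r:\ \inf_{\hat\Pi}\sup_{\mathcal N}\mathbb P\big(\mathrm{err}(\hat\Pi)>r\big)\le\alpha\Big\}=(1+o(1))\,\mathcal R.$$

**Remark 1.** For $K=2$, let $u=(1,-1)'$ and $\sigma(p)=\{u'\mathcal I((p,1-p)')u\}^{-1/2}$. All sets in (3) are segments, and

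$$\mathcal R=\sqrt{2\log n}\,\max_{0\le p\le1}\big\{2\sigma(p)+p\sigma(1)+(1-p)\sigma(0)\big\},\qquad \mathcal R^\circ=2\sqrt{2\log n}\,\max_{0\le p\le1}\sigma(p).$$

When $\sigma$ is nearly constant, vertex hunting therefore costs a factor close to $3/2$.

**Remark 2.** Theorem 3 shows that (1) cannot hold in the generality stated in [1]. For $L=1$ and constant $\rho$, it would give an error $O(\sqrt{\log n}/n)$, whereas $\mathcal R\asymp\sqrt{\log n/n}$. The proof in [1] restricts attention to a very sparse regime, and it applies a bound for fixed sign vectors to signs that depend on the data. We do not use that result.

## 6. Conclusion

We have identified the minimax node-wise error in the multi-layer MM-ScBM together with its constant, and shown that it is attainable in polynomial time. The constant combines the noise of a node, the uncertainty of the vertices, and what each layer reveals about its own block matrix.

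Several questions remain. First, when Condition 1 fails, we prove only the rate in Theorem 1. Second, we do not determine the constant for classes with at least $n^\beta$ pure nodes, $0<\beta<1$. Third, the remainders in our proofs vanish slowly, and we have not studied finite-sample performance. Finally, it would be useful to let $K$ grow.

## Appendix A. Proofs of theoretical results

We use the Chernoff and Hoeffding inequalities, the scalar and matrix Bernstein inequalities [20], the Davis–Kahan theorem, Helly's theorem, and the following two results.

- **SPA** [11, Theorem 3]. Let $\Theta$ be a $K\times K$ matrix with singular values in $[c,C]$. Suppose $\|y_i-\Theta'\pi_i\|\le\delta$ for all $i$, and every $e_k$ occurs among the $\pi_i\in\Delta$. If $\delta$ is below a constant depending on $c,C,K$, then SPA selects $K$ points within $O(\delta)$ of the rows of $\Theta$, in some order.
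- **Gärtner–Ellis** [21, Theorem 2.3.6]. Suppose random vectors $Y_n$ of fixed dimension satisfy $(\log n)^{-1}\log\mathbb E\,n^{\lambda'Y_n}\to\|\lambda\|^2/4$ for every $\lambda$. Then they obey the large deviation principle with speed $\log n$ and rate $\|u\|^2$.

Let $\mathcal F_b$ be generated by the partition and the $A_l^b$. The rows in $H_b$ keep their original independent laws given $\mathcal F_b$. Hence, for $i\in H_b$ and $\mathcal F_b$-measurable vectors $g_t\in\mathbb R^K$, Bernstein's inequality gives

$$\Big\|\sum_tg_tE(i,t)\Big\|\le C_a\Big(\sqrt{\rho x\textstyle\sum_t\|g_t\|^2}+x\max_t\|g_t\|\Big)\tag{9}$$

with probability $1-O(e^{-ax})$, for any fixed $a$.

### A.1. Proof of Lemma 1

Under Condition 1, it suffices to prove asymptotic statements along subsequences of two types:

- **(D)** $\mu\to\infty$.
- **(S)** $\mu\asymp1$. Here $\rho\asymp n^{-2}$, and Assumption 1 gives $L\gg n^2\log n$.

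We use this reduction also for Theorems 2 and 3. We record three facts.

First, for $q\in[c\rho,(1-c)\rho]^K$, the matrix $qq'/\chi(\pi'q)$ is $O(\rho)$. It is $C$-Lipschitz in $q$ and $C\rho$-Lipschitz in $\pi$.

Second, suppose $\mathcal I$ has eigenvalues of order $\rho N$ and is changed by $o(\rho N)$. Then each new set in (3) lies between $1-o(1)$ and $1+o(1)$ times the old one. So $\mathcal S(\pi)$ moves by $o(\epsilon)$ in Hausdorff distance, and its radius changes by $o(\epsilon)$. The same holds if $\pi$ changes by $o(1)$.

Third, for uniformly bounded $B,B^\dagger$,

$$\mathbb E\|B-B^\dagger\|_F\to0,\quad \mathbb P(A^\circ\ne A^\dagger)\to0\quad\Longrightarrow\quad\mathbb E\big\|\mathbb E[B|A^\circ]-\mathbb E[B^\dagger|A^\dagger]\big\|_F^2\to0.\tag{10}$$

To see this, let $f,f^\dagger$ be bounded versions of the two regression functions. Then

$$\mathbb E\|B-f^\dagger(A^\circ)\|_F^2=\mathbb E\|B^\dagger-f^\dagger(A^\dagger)\|_F^2+o(1)\le\mathbb E\|B^\dagger-f(A^\dagger)\|_F^2+o(1)=\mathbb E\|B-f(A^\circ)\|_F^2+o(1).$$

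Pythagoras' identity gives $\mathbb E\|f^\dagger(A^\circ)-f(A^\circ)\|_F^2\to0$, and (10) follows.

(a) The estimate $\hat B=\Pi^+A^\circ\Pi_c^{+\prime}/\rho$ is unbiased given $B$, with mean squared error at most $C/\mu$. For a unit vector $u$,

$$c_0\le\mathbb E\|u'B\|^2=\mathbb E\langle u'B,u'\hat B\rangle=\mathbb E\langle u'\bar B(A^\circ),u'\hat B\rangle\le C\big(\mathbb E\|u'\bar B(A^\circ)\|^2\big)^{1/2}.$$

Therefore

$$\mathbb E\,\bar Q\bar Q'=\rho^2L\,\mathbb E[\bar B(A^\circ)\Pi_c'\Pi_c\bar B(A^\circ)']\succeq c\rho^2N\,I.\tag{11}$$

As $\chi(\pi'\bar q_t)\asymp\rho$, the eigenvalue bounds and $\mathcal R^\circ\asymp\epsilon$ follow.

By symmetry, $\mathrm{rad}\,\mathcal E(\pi)=\max_{u\in\mathcal E(\pi)}\|u\|_1$. If $g\in\mathcal G_k$ and $u$ is as in (3), then

$$\|g\|_1=2\sum_{m\ne k}g(m)\le\|u\|_1\le\mathcal R^\circ.\tag{12}$$

Thus $\mathcal R\le2\mathcal R^\circ$. Next choose $\pi$ and a nonconstant sign vector $\varsigma$ with $\max_{u\in\mathcal E(\pi)}\varsigma'u=\mathcal R^\circ$. Each $\mathcal G_k$ contains $0$ and every $c\epsilon(e_m-e_k)$. So the range of $\varsigma'u$ over $\mathcal S(\pi)$ has length at least $2\mathcal R^\circ+2c\epsilon$, and $\mathcal R\ge\mathcal R^\circ+c\epsilon$.

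(b) The posterior mean has mean squared error at most that of $\hat B$, so

$$\mathbb E\|\bar Q-Q\|_F^2\le C\rho^2N/\mu.\tag{13}$$

Now apply the first two facts.

(c) In case (D), use (b) and the first two facts. In case (S), take $l$ uniform, $B=B_{\sigma(l)}$ and $B^\dagger=B_l^\dagger$. Couple the two generated layers entry by entry. They differ with probability at most $C\mu r_n\to0$, so (10) and the first two facts apply. ∎

### A.2. Proof of Theorem 1

Put

$$s=n^2\rho^2L,\qquad d=1+n\rho,\qquad \beta=\frac{s}{dx},\qquad \kappa=\frac{\rho N}{x},\qquad \delta=\sqrt{\frac{1+1/\mu}{\kappa}}.$$

Then $\beta,\kappa\to\infty$, $\mu\kappa=ns/x$ and $\delta\to0$. We must show that $\mathrm{err}(\tilde\Pi)\le C\delta$. In this subsection, every claim not involving $o_P$ holds with probability $1-O(e^{-2x})$, simultaneously for all $b$. Let $m_l$ be the number of edges of $A_l$.

**Lemma 2.** *Every in-degree and out-degree, summed over layers, is at most $2\rho N$. Moreover, $\sum_lm_l^2\le CL(\mu^2+\mu)$ and $\max_lm_l=o(\sqrt{(\mu^2+\mu)\kappa})$.*

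*Proof.* The first claim is Chernoff's bound. Selecting two edges and applying an exponential bound to the rest gives $\mathbb P(m_l\ge m)\le\mu^2e^{2\mu-m+2}$ for $m\ge2$. Since $L\mu^2=n^2s$, we get

$$\max_lm_l\le m^*:=C(\mu+x+\log s).$$

Here $\mu=o(\mu\sqrt\kappa)$, and $x+\log s=o(\sqrt{ns/x})$ because $x\le\sqrt n$ and $s/x\to\infty$. This proves the last claim.

If $\mu\ge x+\log s$, the bound on $\sum_lm_l^2$ is immediate. Otherwise, Bernstein's inequality for $\min\{m_l,m^*\}^2$ gives $\sum_lm_l^2\le2L(\mu^2+\mu)+Cx(m^*)^2$. Since $s\le nx\kappa$, we have $x(m^*)^2\le Cx(x+\log\kappa)^2\le Cxn\kappa=CL\mu$. ∎

**Lemma 3.** *For each $b$, there are orthonormal bases $U,V$ of the column spaces of $\Pi,\Pi_c$ such that $\|\hat U-U\|_F+\|\hat V-V\|_F\le C(\beta^{-1/2}+J^{-1/2})$.*

*Proof.* Let $a_t$ be the columns of $[A_1^b,\dots,A_L^b]$. Let $S_t$ be $a_ta_t'$ with its diagonal deleted, and let $T_{it}=\sum_{m\ne i}a_t(m)$. Then $\|S_t\|=(\|a_t\|_1-1)_+$. The $i$-th row sums of $S_t$ and $S_t^2$ are $a_t(i)T_{it}$ and $a_t(i)T_{it}^2$. Call $t$ *heavy* if $\|S_t\|\ge d\log\beta$, and *light* otherwise.

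The row sums give $\|\sum_t\mathbb ES_t^2\|\le N\rho\cdot n\rho d=sd$. By matrix Bernstein, the sum over light columns differs from its mean by at most $C(\sqrt{sdx}+xd\log\beta)\le Cs\beta^{-1/2}$.

For heavy columns, let $Y_{it}=a_t(i)T_{it}1\{T_{it}\ge d\log\beta\}$. Since $\mathbb Ee^{T_{it}/d}\le e^{2n\rho/d}\le1+7n\rho/d$,

$$\mathbb Ee^{Y_{it}/(2d)}-1\le2\rho\beta^{-1/2}\,\mathbb E(e^{T_{it}/d}-1)\le14\beta^{-1/2}n\rho^2/d.$$

Hence $\sum_t\mathbb EY_{it}\le28s\beta^{-1/2}$, and $\sum_tY_{it}\le28s\beta^{-1/2}+8dx$ with probability at least $1-e^{-4x}$. The norm of a nonnegative symmetric matrix is at most its largest row sum. So the heavy sum and its mean are both $O(s\beta^{-1/2})$.

Deleting the diagonal and the rows in $H_b$ makes $\sum_t\mathbb ES_t$ differ from $\Pi QQ'\Pi'$ by at most $s/n+CsJ^{-1/2}$. The latter matrix has rank $K$ and $\lambda_K\ge c_0^3s$. Davis–Kahan gives the bound for $\hat U$ before shrinking. The rows of $U$ have norm at most $(c_0n)^{-1/2}$, so shrinking cannot increase the error. The argument for $\hat V$ is the same, applied to the transposed layers. ∎

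Let $T_b=U'\Pi/\sqrt n$. Its singular values lie in $[\sqrt{c_0},1]$.

**Lemma 4.** *The singular values of $\Theta_b=QF_b'/(\rho^2N)$ lie in $[c,C]$. Also,*

$$\|F_b\|_F^2\le C\rho^2N(1+1/\mu),\qquad x\max_t\|f_t\|=o(\rho^2N\delta).$$

*If $\mu\to\infty$, then $\max_b\|F_b-T_bQ\|_F=o_P(\rho\sqrt N)$.*

*Proof.* The displayed bounds follow from $\|f_{(j,l)}\|\le Cm_l/n^2$ and Lemma 2.

The $l$-th block of $F_b$ is $n^{-1/2}\hat U'A_l^b\hat V\hat V'$. Write $A_l^b=\Omega_l^b+E_l^b$, where the superscript again zeroes the rows in $H_b$. We have $\|\Omega_l\|_F\le n\rho$ and $\|\Omega_l-\Omega_l^b\|_F=o(n\rho)$. By Lemma 3, the part of $F_b$ coming from the $\Omega_l^b$ is $T_bQ+o(\rho\sqrt N)$ in Frobenius norm.

The remaining part has blocks $\rho\sqrt n\,\Xi_l\hat V'$, where $\Xi_l=\hat U'E_l^b\hat V/(n\rho)$. Each entry of $\Xi_l$ equals $u'E_lw/(c_0\mu)$ for some $u,w\in[-1,1]^n$ that do not depend on $l$. A multilinear form on a cube is maximized at sign vectors. So, for fixed $\gamma_l\in[-1,1]$, Bernstein's inequality and a union bound give

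$$\sup_{u,w\in[-1,1]^n}\Big|\sum_l\gamma_lu'E_lw\Big|\le C(\sqrt{\mu Ln}+n)=o(\mu L)\tag{14}$$

with probability at least $1-e^{-n}$. Take $\gamma_l=B_l(k,k')$ for each pair $k,k'$. The contribution of this part to $\Theta_b$ is $L^{-1}\sum_lB_l(\Pi_c'\hat V/\sqrt n)\Xi_l'$, which is then $o(1)$. Thus $\Theta_b=QQ'T_b'/(\rho^2N)+o(1)$, proving the first claim.

Now let $\mu\to\infty$. Extending the union bound in (14) to all $\gamma\in\{\pm1\}^L$ replaces $n$ by $n+L$, which is still $o(\mu L)$. Hence $\sum_l\|\Xi_l\|_F=o(L)$. Since $\|\Xi_l\|_F\le C(1+m_l/\mu)$,

$$\|\Xi_l\|_F^2\le C\|\Xi_l\|_F+C(m_l/\mu-1)_+^2.$$

The last term does not depend on $b$ and has mean $O(1/\mu)$. So $\max_b\sum_l\|\Xi_l\|_F^2=o_P(L)$, as required. ∎

We now prove the theorem. Let $n_0=|R_0|$ and $\Pi_0=\Pi(R_0,:)$. Hoeffding's inequality for sampling without replacement gives $\lambda_K(\Pi_0'\Pi_0)\ge c_0n_0/2$. By (9) and Lemma 4,

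$$Y_b(i,:)/(\rho^2N)=\pi_i'\Theta_b+O(\delta)\qquad\text{for all }i\in H_b.$$

Using this on $R_0$ gives $Y_b(R_0,:)^+Y_1(R_0,:)=\Theta_b^{-1}\Theta_1+O(\delta)$. Therefore $Y(i,:)/(\rho^2N)=\pi_i'\Theta_1+O(\delta)$ for every $i$.

By the SPA guarantee, $Y(\hat{\mathcal K},:)/(\rho^2N)=\Theta_1+O(\delta)$ up to the order of its rows. Thus $Y(i,:)Y(\hat{\mathcal K},:)^{-1}=\pi_i'+O(\delta)$ up to a common permutation. Applying $\mathsf N$ preserves this bound. ∎

### A.3. Proof of Theorem 2

Take $x=\log n$, so that $\delta\asymp\epsilon$. We work on events of probability tending to one, and all bounds are uniform in $i$, $b$ and $\pi$. Steps 5–7 are equivariant under relabeling communities, so we may assume $\max_i\|\tilde\pi_i-\pi_i\|\le C\epsilon$. Chernoff bounds for the degrees give $\hat\mu_b\in[c_0\mu/2,2\mu]$.

**Lemma 5.** *We have $\|F_b^*-T_b\bar Q\|_F=o_P(\rho\sqrt N)$ and $\max_t\|f_t^*\|=o_P(\rho/\epsilon)$. There are also $\mathcal F_b$-measurable matrices $\bar Q^b$, with entries in $[c_0\rho,(1-c_0)\rho]$, such that $\|\bar Q^b-\bar Q\|_F=o_P(\rho\sqrt N)$.*

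*Proof.* By the degree bound,

$$\#\{l:A_l^b\ne A_l\}\le CL\mu/J.\tag{15}$$

In case (S), let $\bar Q^b$ have columns $\rho\bar B(A_l^b)\pi_j^c$ and use (15). In case (D), let $\bar Q^b=Q$ and use (13). This proves the last claim.

In case (S) we have $\zeta\to\infty$, so Step 4 uses (6). In case (D), if $F_b^*=F_b$, then Lemma 4 and (13) give the first two claims. If instead (6) is used, then $\mu\le C\sqrt{p_n}$, which forces $\zeta\to\infty$.

It remains to analyze (6) when $\zeta\to\infty$ and $c_0\le\mu\le C\sqrt{p_n}$. In this range $\beta\ge c\zeta$ and $J\ge\zeta$, and every factor $(Cp_n)^{Cp_n}$ is $\zeta^{o(1)}$. Put

$$z_{(i,j)}=nU(i,:)'V(j,:),\qquad \omega_l=nU'\Omega_lV,\qquad \alpha_l=\mathbb P(A_l=0)\ge e^{-2\mu}.$$

Then $\|\omega_l\|_F\le\mu$, $\Omega_l(e)=n^{-2}\langle\omega_l,z_e\rangle$ and $\sum_e\Omega_l(e)z_e=\omega_l$. For $p\le p_n+1$, define

$$\mathcal M_p(y_1,\dots,y_p)=\frac1L\sum_l\alpha_l\prod_{a=1}^p\langle\omega_l,y_a\rangle.$$

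Let $\mathcal M_p^\circ$ be $\hat{\mathcal M}_p$ computed from the $A_l$ and the $z_e$. The Frobenius norm of $\mathcal M_p^\circ-\mathcal M_p$ does not depend on the choice of the bases $U,V$, so in bounding it we may regard them as fixed. Then

$$\mathbb E\mathcal M_p^\circ(y_1,\dots,y_p)=\frac1L\sum_l\alpha_l\sum_{e^1,\dots,e^p\text{ distinct}}\ \prod_a\frac{\Omega_l(e^a)}{1-\Omega_l(e^a)}\langle z_{e^a},y_a\rangle.$$

Dropping the denominators and allowing repeated edges turns this into $\mathcal M_p$, with error $\rho\zeta^{o(1)}$. There are $\zeta^{o(1)}$ coefficients in all, each with variance at most $\zeta^{o(1)}/L$, and $L\ge n^2\zeta$. Chebyshev's inequality gives $\|\mathcal M_p^\circ-\mathcal M_p\|_F\le\zeta^{-1/2}$ for all these $p$.

Lemma 3, the degree bound and Cauchy–Schwarz give

$$\frac1L\sum_l\sum_{e:A_l(e)=1}\|\hat z_e-z_e\|_F\le C\mu\zeta^{-1/2}.\tag{16}$$

By (15) and (16), $\|\hat{\mathcal M}_p-\mathcal M_p\|_F\le\zeta^{-1/2+o(1)}$.

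By (15), (16) and $\sum_lm_l\le2\mu L$, all but $o(L)$ layers satisfy three conditions: $A_l^b=A_l$, $m_l\le p_n$, and $\|\hat z_e-z_e\|_F\le\zeta^{-1/4}$ on every edge. For such a layer, $\mathcal M_p(z_{e^1},\dots,z_{e^p})\ge e^{-2\mu}(c_0\mu)^p\ge\zeta^{-o(1)}$. Hence the matrix in (6) is within $o(1)$ of

$$\frac{\sum_{m\in[L]}\alpha_m\prod_a\Omega_m(e^a)\,\omega_m}{\sum_{m\in[L]}\alpha_m\prod_a\Omega_m(e^a)}=nU'\big(\rho\Pi\bar B(A_l)\Pi_c'\big)V+O(\mu p_n\rho),$$

where the equality is Bayes' rule. The left side has Frobenius norm at most $\mu$, so shrinking cannot increase the error.

The corresponding block of $F_b^*-T_b\bar Q$ is therefore $o(\rho\sqrt n)$. Every other block is $O(\rho\sqrt n)$, because $\|f_t^*\|\le C\rho$. Both claims follow. ∎

Let $\psi_t(\pi)=\bar q_t/\chi(\pi'\bar q_t)$, and define $\psi_t^b(\pi)$ in the same way from $\bar Q^b$. These vectors are bounded.

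**Lemma 6.** *Each of*

$$\sum_t\psi_t(\pi)\bar q_t',\qquad \sum_t\psi_t(\pi)q_t',\qquad \sum_t\psi_t(\pi)\psi_t(\pi)'\chi(\pi'q_t)$$

*equals $\mathcal I(\pi)+o_P(\rho N)$, also with $\psi_t^b$ in place of $\psi_t$. Both $Q\bar Q'$ and $\bar Q\bar Q'$ equal $\mathbb E\bar Q\bar Q'+o_P(\rho^2N)$.*

*Proof.* In case (D), (13) lets us replace $\bar q_t$ by $q_t$ everywhere, after which the expressions coincide.

In case (S), each displayed expression is a sum of $L\to\infty$ independent layer terms. Their size and their Lipschitz constant in $\pi$ are $O(n\rho)$. Chebyshev's inequality on a finite net of $\Delta$ shows that the sum is uniformly within $o_P(\rho N)$ of its mean. For any function $g$,

$$\mathbb E\sum_lg(B_l,A_l)=L\,\mathbb Eg(B,A^\circ).$$

If $g$ is affine in $B$, we may replace $B$ by $\bar B(A^\circ)$ on the right. Since $\chi(p)=p(1+O(\rho))$ for $0\le p\le\rho$, all three means are $\mathcal I(\pi)+o(\rho N)$. The same argument handles $Q\bar Q'$ and $\bar Q\bar Q'$.

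Finally, Lemma 5 and Cauchy–Schwarz allow $\psi_t^b$ in place of $\psi_t$. ∎

Let $\tilde\Pi_0=\tilde\Pi(R_0,:)$ and $\Gamma=\tilde\Pi_0^+\Pi_0$. Then $\Gamma=I+O(\epsilon)$ and $\Gamma\mathbf 1=\mathbf 1$. So $W=(\Gamma')^{-1}$ has columns $v_k=e_k+O(\epsilon)$, each summing to one. Define

$$\xi_i=\big(P\mathcal I(\pi_i)P\big)^+\sum_t\psi_t^{b(i)}(\pi_i)E(i,t).$$

**Lemma 7.** *We have $X_i=W\pi_i+\xi_i+o_P(\epsilon)$ and $\hat{\mathcal I}(\pi)=\mathcal I(\pi)+o_P(\rho N)$.*

*Proof.* We have $\check Q=\Gamma Q+\tilde\Pi_0^+E(R_0,:)$. By (9) and Lemma 5, each row of $E(R_0,:)F_b^{*\prime}$ is $O(\epsilon\rho^2N)$. Hence $\check QF_b^{*\prime}=Q\bar Q'T_b'+o_P(\rho^2N)$. By Lemmas 5 and 6 and (11), $\hat G_b=T_b^{-1}+o_P(1)$. It follows that $\|\hat Q^b-\bar Q^b\|_F=o_P(\rho\sqrt N)$.

The map $p\mapsto\max\{\chi(p),\tau_b\}$ is 1-Lipschitz, and $c\rho\le\tau_b\le\chi(\pi_0'\bar q_t^b)$ for $\pi_0\in\Delta$. So, for bounded $\pi$,

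$$\|\phi_t^b(\pi)-\psi_t^b(\pi_0)\|\le C\big(\|\hat q_t^b-\bar q_t^b\|/\rho+\|\pi-\pi_0\|\big).$$

With Lemma 6, this proves the claim on $\hat{\mathcal I}$. It also gives

$$\sum_t\|\phi_{it}-\psi_t^{b(i)}(\pi_i)\|^2=o_P(N),\qquad \max_t\|\phi_{it}\|=o_P(1/\epsilon).\tag{17}$$

Given $\mathcal F_{b(i)}$, the weights $\phi_{it}$ are determined by $(\hat G_{b(i)},\mathrm{rd}\,\tilde\pi_i)$. This pair is bounded, so it lies in a fixed set of $n^{O(1)}$ grid points. By a union bound, (9) therefore applies to these weights and to their differences from $\psi_t^{b(i)}(\pi_i)$. With (17), it yields

$$\sum_t\phi_{it}E(i,t)=\sum_t\psi_t^{b(i)}(\pi_i)E(i,t)+o_P(\epsilon\rho N),\qquad \max_{m\in H_{b(i)}}\Big\|\sum_t\phi_{it}E(m,t)\Big\|\le C\epsilon\rho N.\tag{18}$$

Let $\Upsilon_i=\sum_t\phi_{it}(\tilde\Pi_0^+E(R_0,t))'$. The columns of $\Pi_0^+$ are $O(1/n_0)$, and those of $\tilde\Pi_0^+-\Pi_0^+$ are $O(\epsilon/n_0)$. By (18), replacing $\tilde\Pi_0^+$ by $\Pi_0^+$ changes $\Upsilon_i$ by $O(\epsilon^2\rho N)$. After this replacement, apply Bernstein's inequality to all entries of $E(R_0,:)$, with the same union bound. It gives the bound $O(\epsilon\rho N/\sqrt{n_0})$. Thus $\Upsilon_i=o_P(\epsilon\rho N)$.

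System (7) says that $X_i-W\pi_i\in\mathbb H$ and

$$P\Big(\sum_t\phi_{it}q_t'\Gamma'+\Upsilon_i\Big)(X_i-W\pi_i)=P\Big(\sum_t\phi_{it}E(i,t)-\Upsilon_iW\pi_i\Big).$$

By (17) and Lemma 6, the matrix in parentheses on the left is $\mathcal I(\pi_i)+o_P(\rho N)$. Now use (18) and Lemma 1(a). ∎

We next describe the tails of $\xi_i$. Given $\mathcal F_b$, the vectors $\xi_i$ with $b(i)=b$ are independent and centered. Let $\|\pi-\pi_i\|=O(\epsilon)$, and use coordinates on $\mathbb H$ that are orthonormal for $|\cdot|_\pi$. By Lemma 6, there are events $\mathcal A_b\in\mathcal F_b$, with $\mathbb P(\bigcap_b\mathcal A_b)\to1$, on which $\xi_i$ has conditional covariance $(I+o(1))/(2\log n)$.

The independent summands of $\xi_i$ have size $O(\epsilon/\log n)$ in these coordinates. Taylor expansion therefore gives

$$\log\mathbb E[n^{\lambda'\xi_i}\mid\mathcal F_b]=(\|\lambda\|^2/4+o(1))\log n.$$

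The Gärtner–Ellis theorem applies along every sequence of nodes and outcomes in $\mathcal A_b$. So for fixed $u$ and $\gamma>0$, uniformly on $\mathcal A_b$,

$$\mathbb P(|\xi_i-u|_\pi\le\gamma\mid\mathcal F_b)=n^{-(|u|_\pi-\gamma)_+^2+o(1)},\qquad \mathbb P(|\xi_i|_\pi\ge1+\gamma\mid\mathcal F_b)\le n^{-(1+\gamma)^2+o(1)}.\tag{19}$$

In particular,

$$\max_i|\xi_i|_{\pi_i}\le1+o_P(1).\tag{20}$$

**Lemma 8.** *The vector $\hat v_k-v_k$ is within $o_P(\epsilon)$ of $\sqrt{1+h}\,\mathcal G_k$. If community $k$ has $n^{1-o(1)}$ pure nodes, then $\hat v_k-v_k=o_P(\epsilon)$.*

*Proof.* Write $|\cdot|=|\cdot|_{e_k}$, and identify $\mathbb H$ with Euclidean space under this norm. Fix a small $\gamma>0$. In this proof, constants may depend on $h$ and $M$, but not on $\gamma$.

*Localization.* Put $\theta_i=\pi_i-e_k$ and $y_i=X_i-v_k$. Each $\theta_i$ lies in the convex cone

$$\mathcal C=\{g\in\mathbb H:g(m)\ge0\text{ for all }m\ne k\}.$$

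By Lemma 7, $y_i=\theta_i+\xi_i+O(\epsilon|\theta_i|)+o(1)$ and $\hat d_k=(1+o(1))|\cdot|$. Also $|\xi_i|\le C$ for all $i$, and $|y_j|\le C$ for $j\in\mathcal J_k$. So there is a constant $M'$ such that $|\theta_i|>M'$ implies $\hat d_k(y_i-y_j)\ge2$ for every $j\in\mathcal J_k$.

These nodes contribute $o(1)$ to both sums in (8). The denominator is at least $1$, because of the term $i=j$. We may therefore discard them. The remaining nodes satisfy $y_i=\theta_i+\xi_i+o(1)$ and $|\xi_i|\le2$.

*Counting.* Partition $\{|\theta|\le M'\}$ into finitely many cells of diameter at most $\gamma$. Let $\mathcal U$ be a finite $\gamma$-net of $\{|u|\le2\}$. For a cell $D$ containing $n^{\alpha_D}\ge1$ of the $\theta_i$, fix $\theta_D\in D$. For $u\in\mathcal U$, let the *group* $(D,u)$ consist of the nodes with $\theta_i\in D$ and $|\xi_i-u|\le\gamma$. These groups cover the remaining nodes. With probability tending to one, their sizes $n_{D,u}$ all satisfy

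$$n_{D,u}\le n^{\alpha_D-|u|^2+5\gamma},\qquad\text{and}\qquad n_{D,u}\ge n^{\alpha_D-|u|^2-\gamma}\ \text{ if }\alpha_D-|u|^2\ge\gamma.\tag{21}$$

The upper bound follows from (19) and Markov's inequality. For the lower bound, choose $b$ such that at least $n^{\alpha_D}/J$ nodes of the cell have $b(i)=b$. Then apply (19) and Chebyshev's inequality given $\mathcal F_b$.

*Dominant groups.* The rest of the argument for $a_j$ is deterministic. Fix $j\in\mathcal J_k$ and write $y=y_j$. Put

$$\Psi_D=\alpha_D-\frac{|y-\theta_D|^2}{1+h},\qquad \Psi=\max\{0,\max_D\Psi_D\},\qquad u_D=\frac{y-\theta_D}{1+h}.$$

Completing the square gives

$$\alpha_D-|u|^2-\frac{|\theta_D+u-y|^2}{h}=\Psi_D-\frac{1+h}{h}|u-u_D|^2.\tag{22}$$

By (21) and (22), the total weight of group $(D,u)$ in (8) is at most $n^{\Psi_D-|u-u_D|^2+C\gamma}$.

The denominator of (8) is at least $n^{\Psi-C\gamma}$. This is clear if $\Psi\le4\gamma$. Otherwise, take a maximizing $D$. Then $|u_D|^2\le\alpha_D-\Psi\le1$, and a net point $u$ within $\gamma$ of $u_D$ has $\alpha_D-|u|^2\ge\gamma$. The lower bound in (21), together with (22), proves the claim.

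Consequently, all but an $o(1)$ fraction of the weight lies on groups with $|u-u_D|^2\le C\gamma$ and $\Psi_D\ge\Psi-C\gamma$. A node in such a group satisfies

$$y+\frac{1+h}{h}(y_i-y)=\theta_i+O(\sqrt\gamma),\qquad |\theta_i-y|^2\le(1+h)(1-\Psi)+C\gamma,$$

where the second bound uses $\alpha_D\le1$. Averaging with the weights of (8), we obtain

$$a_j-v_k=\bar\theta_j+O(\sqrt\gamma),\qquad \bar\theta_j\in\mathcal C,\qquad |\bar\theta_j-y_j|^2\le(1+h)(1-\Psi)+C\gamma.\tag{23}$$

*The minimum.* Fix a pure node $j_0$ of community $k$. By (19), $y_{j_0}=o_P(1)$. Since $|v_k-e_k|$ is bounded by a constant depending only on $K$ and $c_0$, we have $j_0\in\mathcal J_k$ when $M_0$ is large enough. By (23), $a_{j_0}-v_k$ is within $C\sqrt\gamma$ of some $u\in\mathcal C\cap\sqrt{1+h}\,\mathcal E(e_k)$. Using (23) for all $j$ on the left and for $j_0$ on the right,

$$-C\sqrt\gamma\,\epsilon\le\hat v_k(m)-v_k(m)\le u(m)+C\sqrt\gamma\,\epsilon\qquad(m\ne k).$$

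Clipping these coordinates to $[0,u(m)]$ determines an element of $\sqrt{1+h}\,\mathcal G_k$. Since $\gamma$ is arbitrary, the first claim follows.

If there are $n^{1-o(1)}$ pure nodes, the cell containing $0$ gives $\Psi\ge1-C\gamma$ at $j=j_0$. By (23) we may then take $u=0$, which proves the second claim. ∎

We now prove the theorem. Both $\hat v_k-e_k$ and $\tilde\pi_i-\pi_i$ are $O(\epsilon)$, so Lemma 7 gives

$$\pi_i-Z_i=-\xi_i+\sum_k\pi_i(k)(\hat v_k-v_k)+o_P(\epsilon).\tag{24}$$

By (20), Lemma 8 and (12), this vector is within $\ell_1$ distance $(\sqrt{1+h}-1)\mathcal R^\circ+o_P(\epsilon)$ of $\mathcal S(\pi_i)$. By Lemma 7 and the second fact in A.1, the sets $\hat{\mathcal S}(\tilde\pi_i)$ and $\mathcal S(\pi_i)$ are at Hausdorff distance $o_P(\epsilon)$. Hence

$$\max_i\|\pi_i-Z_i-\hat w_i\|_1\le\sqrt{1+h}\,\mathcal R+o_P(\epsilon).$$

If $\mathbf 1'y=1$ and $\pi\in\Delta$, then $\|y_+-\pi\|_1=\|y-\pi\|_1-\|y_-\|_1$ and $\|\mathsf N(y)-y_+\|_1=\|y_-\|_1$. So applying $\mathsf N$ does not increase the error. As $\sqrt{1+h}<1+h$ and $\mathcal R\asymp\epsilon$, the first claim follows.

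With $n^{1-o(1)}$ pure nodes in each community, (24) becomes $\pi_i-Z_i=-\xi_i+o_P(\epsilon)$. Then (20) gives the second claim. ∎

### A.4. Proof of Theorem 3

Fix $\eta\in(0,1/3)$. It suffices to prove the theorem with $3\eta$ in place of $\eta$. Put $m=\lfloor n/\log n\rfloor$.

A *configuration* $\theta=(\theta_1,\dots,\theta_n)$ consists of vectors that sum to one, lie within $O(\epsilon)$ of $\Delta$, and equal $\pi_i$ for all but $O(m)$ nodes. In case (D), let $B_l^\#=B_l$. In case (S), draw the $B_l^\#$ independently from $\nu$. Let $\mathbb P_\theta$ be the marginal law of $A$ when its entries, given the $B_l^\#$, are independent with means $\rho\theta_i'B_l^\#\pi_j^c$.

**Lemma 9.** *Let $\pi\in\Delta$. For nodes with $\theta_i=\pi+O(\epsilon)$, let $\Lambda_i$ be the likelihood ratio, relative to $\mathbb P_\theta$, of moving node $i$ by some $u_i\in(1-\eta)\mathcal E(\pi)$. Uniformly over these choices:*

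*(a) $\mathbb P_\theta(\Lambda_i\ge n^{-1+\eta})\to1$.*

*(b) For any set $D$ of $m$ such nodes, $\mathbb E_\theta\big|m^{-1}\sum_{i\in D}\Lambda_i-1\big|\to0$.*

*Proof.* We first show that, for $i\ne i'$,

$$\mathbb E_\theta\log\Lambda_i=-\tfrac12u_i'\mathcal I(\pi)u_i+o(\log n),\qquad \mathrm{Var}_\theta\log\Lambda_i=O(\log n),\qquad \mathbb E_\theta\Lambda_i\Lambda_{i'}\le1+o(1).\tag{25}$$

In case (D), all entries are independent. The first two statements follow from Taylor expansion of the Bernoulli log-likelihood and Lemma 1(b). The last expectation equals $1$.

In case (S), the layers are independent and identically distributed. Let $\lambda_i$ be the likelihood ratio for one layer, and let $d_i$ be the out-degree of $i$ in it. Given the block matrix, the ratio lies between $e^{-C\epsilon(d_i+n\rho)}$ and $e^{C\epsilon(d_i+n\rho)}$. Mixing preserves these bounds, so

$$|\log\lambda_i|\le C\epsilon(d_i+n\rho).\tag{26}$$

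This gives the variance bound, since $L\epsilon^2n\rho=\log n$. Given the block matrix, $d_i$ and $d_{i'}$ are independent, and $e^{C\epsilon(d_i+n\rho)}-1$ has mean $O(\epsilon n\rho)$. Therefore

$$\mathbb E_\theta\Lambda_i\Lambda_{i'}=\big(1+\mathbb E_\theta(\lambda_i-1)(\lambda_{i'}-1)\big)^L\le e^{Cn\rho\log n}=1+o(1).$$

For the mean, write $-\mathbb E_\theta\log\lambda_i=\mathbb E_\theta(\lambda_i-1-\log\lambda_i)$. By (26), the event $d_i\ne1$ contributes $O(\epsilon^2n^2\rho^2)$. Let $\tilde q_j$ be the posterior mean of $\rho B^\#\pi_j^c$ given all entries of the layer except $(i,j)$. Given those entries, the edge $(i,j)$ has probability $\theta_i'\tilde q_j$. If it is the only edge in row $i$, then

$$\lambda_i=e^{O(\epsilon n\rho)}\Big(1+\frac{u_i'\tilde q_j}{\theta_i'\tilde q_j}\Big).$$

Row $i$ has an edge other than $(i,j)$ with probability $O(n\rho)=o(1)$. Thus

$$-\mathbb E_\theta\log\lambda_i=\frac12\sum_j\mathbb E_\theta\frac{(u_i'\tilde q_j)^2}{\theta_i'\tilde q_j}+o(\epsilon^2n\rho).$$

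The layer with entry $(i,j)$ set to zero can be coupled with $A^\circ$, using the same block matrix, so that they differ with probability $O(\mu m/n)=o(1)$. By (10), we may replace $\tilde q_j$ by $\rho\bar B(A^\circ)\pi_j^c$. Summing over layers, and using $\rho\to0$, completes (25).

Since $\frac12u_i'\mathcal I(\pi)u_i\le(1-\eta)^2\log n$, part (a) follows from Chebyshev's inequality. Applying (a) to the reverse move shows that $\Lambda_i^-=\Lambda_i1\{\Lambda_i\le n^{1-\eta}\}$ has mean $1-o(1)$. By (25),

$$\mathbb E_\theta\Big(\frac1m\sum_{i\in D}\Lambda_i^-\Big)^2\le\frac{n^{1-\eta}}m+1+o(1).$$

So the truncated average tends to $1$ in $L^2$. The discarded part is nonnegative with mean $o(1)$, which proves (b). ∎

*Choice of displacements.* Move a maximizer in (4) by $O(\sqrt\epsilon)$ to obtain $\pi^*\in\Delta$ with all entries at least $\sqrt\epsilon$. Then $\mathrm{rad}\,\mathcal S(\pi^*)=(1-o(1))\mathcal R$. Hence the closed $\ell_1$ balls in $\mathbb H$ of radius $(1-2\eta)\mathcal R$ around the points of $(1-\eta)\mathcal S(\pi^*)$ have no common point. As $\dim\mathbb H=K-1$, Helly's theorem gives $K$ such points $y_1,\dots,y_K$ whose balls have no common point. Write

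$$y_a=u_a+\sum_k\pi^*(k)g_{ak},\qquad u_a\in(1-\eta)\mathcal E(\pi^*),\qquad g_{ak}\in(1-\eta)\mathcal G_k.$$

Choose $u_{ak}\in(1-\eta)\mathcal E(e_k)$ with $0\le g_{ak}\le u_{ak}$ in every coordinate other than $k$.

*The prior.* Reserve one pure node $i_k$ from each community. Among the other nodes, choose disjoint sets $D_0$ and $D_{ak}$, for $a,k\in[K]$, each of size $m$. For labels $\ell\in[K]^{D_0}$, define the configuration

$$\theta_i^\ell=\begin{cases}\pi^*+u_{\ell_i},&i\in D_0,\\ e_k+u_{ak}-g_{ak},&i\in D_{ak},\\ \pi_i,&\text{otherwise.}\end{cases}$$

All these points lie in $\Delta$. Draw $\ell$ and $a\in[K]$ independently and uniformly. For each $k$, move a uniformly chosen node of $D_{ak}$ by $-u_{ak}$, so that it lands at $e_k-g_{ak}$. Call the resulting configuration $\theta$, and draw $A$ from $\mathbb P_\theta$.

*The prior consists of valid models.* Let $W_a$ have columns $e_k-g_{ak}$. The matrix $2I-W_a$ is nonnegative with unit column sums, so

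$$W_a^{-1}=\sum_{p\ge0}2^{-p-1}(2I-W_a)^p$$

maps $\Delta$ into itself. Put $\pi_i^\dagger=W_a^{-1}\theta_i$ and $B_l^\dagger=W_a'B_l^\#$. These parameters reproduce the edge probabilities, all $\pi_i^\dagger$ lie in $\Delta$, and the moved nodes are pure.

We have $W_a=I+O(\epsilon)$, and only $O(m)$ nodes were reassigned. In case (S), counting the $B_l^\#$ in the cells of a grid shows that they can be matched to the $B_l$ at average distance $O_P(L^{-c})=o_P(r_n)$. So the model lies in $\mathcal N$ with prior probability tending to one. It therefore suffices to bound the Bayes error probability, for which we may take the estimator to be deterministic.

*Removing the moved nodes.* Let $\mathbb P_0$ be the law under which $a$ and $\ell$ are independent and uniform and $A\sim\mathbb P_{\theta^\ell}$. Apply Lemma 9(b) to $D_{a1},\dots,D_{aK}$ in turn. It shows that the law of $(a,\ell,A)$ under the prior is within $o(1)$ of $\mathbb P_0$ in total variation.

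Order the columns of $\hat\Pi$ so as to minimize $\max_k\|\hat\pi_{i_k}-e_k\|_1$, and let $r=(1-3\eta)\mathcal R$. Since $\pi_{i_k}^\dagger=e_k+O(\epsilon)$, an error at most $r$ can only be attained by the identity permutation. It therefore implies the event

$$S_a=\big\{\|\hat\pi_i-W_a^{-1}(\pi^*+u_a)\|_1\le r\ \text{ for all }i\in D_0\text{ with }\ell_i=a\big\}.$$

Now $W_a^{-1}(\pi^*+u_a)=\pi^*+y_a+O(\epsilon^2)$. By the choice of the $y_a$, each $i\in D_0$ has a label $a(i)$, depending only on $A$, for which the inequality in $S_{a(i)}$ fails. Hence

$$\bigcap_aS_a\subset S:=\{\ell_i\ne a(i)\text{ for all }i\in D_0\}.$$

*The event $S$ is unlikely.* Let $p(\ell,A)$ be the probability mass function under $\mathbb P_0$. For $(\ell,A)\in S$ and $i\in D_0$, let $\ell^i$ be $\ell$ with $\ell_i$ changed to $a(i)$. The pair $(\ell^i,A)$ determines $i$, as the only index whose label equals $a(i)$. So each such pair arises at most $K$ times, and

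$$\mathbb E_0\Big[1_S\sum_{i\in D_0}\frac{p(\ell^i,A)}{p(\ell,A)}\Big]\le K.\tag{27}$$

Given $\ell$, let $\Lambda_i$ be the likelihood ratio for moving node $i$ to $\pi^*$. Let $\mathcal B_i$ be the event that all $K$ likelihood ratios for moving it on from $\pi^*$ to $\pi^*+u_1,\dots,\pi^*+u_K$ are at least $n^{-1+\eta}$. Then

$$p(\ell^i,A)/p(\ell,A)\ge n^{-1+\eta}\Lambda_i1_{\mathcal B_i}.$$

Lemma 9(a), applied with node $i$ at $\pi^*$, gives $\mathbb E_0[\Lambda_i1_{\mathcal B_i^c}]\to0$. With Lemma 9(b), this shows that $m^{-1}\sum_i\Lambda_i1_{\mathcal B_i}\to1$ in probability. Since $mn^{-1+\eta}\to\infty$, the sum in (27) tends to infinity in probability. Thus $\mathbb P_0(S)\to0$, uniformly over estimators.

It follows that $\sum_a\mathbb P_0(S_a^c)\ge1-o(1)$. As $a$ is uniform and independent of $(\ell,A)$ under $\mathbb P_0$, the error exceeds $r$ with probability at least $1/K-o(1)$. This proves the first claim.

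For the second claim, repeat the construction with $\mathcal E$ in place of $\mathcal S$, with all $g_{ak}=0$, and without the sets $D_{ak}$. Choose $D_0$ to contain at most half of the pure nodes of each community. Now $W_a=I$ for every $a$. An error at most $(1-3\eta)\mathcal R^\circ$ then implies $S$ itself, whose probability tends to zero. ∎
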